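# Mean-field capacity of baseline control in strongly coupled recurrent neural networks

Claude

*Autonomous unpublished manuscript*

**A constant baseline input with Gaussian statistics can make a random recurrent network bistable, so that it holds a binary decision with no training of its couplings. How many states could the same network hold if the baseline distribution could take any shape? We answer this question in the mean-field theory of the discrete-time logistic network, for any fixed mean coupling and sufficiently large gain $g$. Gaussian baselines never give more than two stable branches. The best baseline, still drawn independently of the couplings, gives a number of order $g$. For every baseline, all but $O(\log g)$ of the branches are chaotic. A network with order $g$ branches must be sparsely active in at least half of them, and must be exponentially close to having a line of steady states. We also determine the price of robustness. If the branches must withstand perturbations of the order parameters of size $e^{-\ell}$ at every step, with $3\log g\le\ell\le g$, then the capacity is of order $\ell\log(2g/\ell)$.**

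Recurrent neural networks | Mean-field theory | Multistability | Chaos

Large random networks pass from rest to chaos as their couplings grow (1, 2), and quenched inputs reshape this transition (3). Ogawa, Fumarola and Mazzucato (4) proposed using such inputs for control. By varying the mean and variance of a Gaussian baseline, they obtained phases with two coexisting branches: two fixed points, a fixed point and chaos, or two kinds of chaos. Each phase implements a binary decision. They named the small size of this repertoire as a limitation of the approach.

We ask whether the number two belongs to the network or to the Gaussian. We keep the couplings and the transfer function, and we keep the baseline blind to the individual synapses. Only the shape of its distribution is set free. We call the largest attainable number of coexisting branches the *capacity* of baseline control. Since the controller now has infinitely many parameters, it is not evident that the capacity is finite.

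We prove that at large gain the capacity is of exact order $g$, while Gaussian baselines stay at two. We then describe the networks that approach capacity, and find how capacity falls when the branches must survive perturbations. All results concern the mean-field equations, and chaos means a positive mean-field Lyapunov exponent, as in (4).

> **Significance Statement**
>
> Modulatory pathways can change the distribution of baseline currents in a circuit without knowing its synapses. We determine, up to constant factors, how many collective states such a signal can create in the mean-field theory of a strongly coupled random network. Control of the mean and variance of a Gaussian gives at most two. Control of the whole distribution gives a number proportional to the coupling strength, and almost all of these states must be chaotic.

## Results

We consider the network of (4),

$$x_{i,t+1}=\sum_{j=1}^N J_{ij}\phi(x_{j,t})+b_i,\qquad \phi(x)=\frac1{1+e^{-x}}.$$

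The couplings are independent Gaussians of mean $J_0/N$ and variance $g^2/N$. The $b_i$ are drawn from an arbitrary probability law $\rho$ on $\mathbb R$, independently of each other and of the couplings. In mean-field theory, the mean $M$ and variance $C$ of the recurrent input evolve by

$$T(M,C)=\big(\varepsilon U(M,C),\,V(M,C)\big),\qquad \varepsilon=J_0/g^2. \tag{1}$$

Here, with $\nu=g^2\rho$ and $z$ a standard Gaussian,

$$(U,V,\chi)(M,C)=\int\nu(db)\;\mathbb E\,(\phi,\ \phi^2,\ \phi'^2)\big(M+b+\sqrt C z\big). \tag{2}$$

A *steady state* is a fixed point of $T$. A *branch* is a steady state at which both eigenvalues of $DT$ lie inside the unit circle. A steady state is *chaotic* if its Lyapunov exponent $\lambda=\frac12\log\chi$ is positive. The capacity $K(J_0,g)$ is the supremum over $\rho$ of the number of branches.

When $M=\varepsilon U(M,C)$ has a unique solution $M(C)$, we write

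$$F(C)=V(M(C),C),\qquad H(C)=F(C)-C.$$

Uniqueness always holds for $C>J_0^2/2\pi$, because $|U_M|\le g^2/\sqrt{2\pi C}$. We call $H$ the *drift*. Its zeros are the steady states.

**In all theorems, $J_0$ is any fixed real number and $g\ge g_0(J_0)$. The positive constants $c$ and $A$ depend only on $J_0$.**

**Gaussian baselines are at most bistable.** At large gain, no choice of mean and variance improves on the bistability found in (4).

**Theorem 1.** *Every Gaussian baseline $\rho=\mathcal N(\mu,\sigma^2)$, $\sigma\ge0$, has at most two branches.*

**Capacity grows linearly with the gain.** Freeing the shape of the baseline removes this ceiling.

**Theorem 2.** *The capacity satisfies*

$$cg\le K(J_0,g)\le Ag.$$

*The upper bound holds for the number of all steady states. The lower bound is attained by chaotic branches with $\lambda\ge\frac14\log g-A$.*

The linear law comes from two sum rules for the steady-state variances $C_k$. Saturation of the firing rate gives $\sum C_k=O(g^2)$. The softness of the threshold gives $\sum 1/C_k=O(1)$, after discarding $o(g)$ states. By Cauchy–Schwarz, there is room for only $O(g)$ states.

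**Baseline control of the drift.** The lower bound rests on the ability to prescribe the drift. Let $\mathcal Q$ be the space of functions

$$Q(C)=Q(0)+\int_0^{1/32}\frac{1-e^{-tC}}{t}\,\xi(t)\,dt,\qquad [Q]=|Q(0)|+\Big(\int t^{1/2}\xi(t)^2dt\Big)^{1/2}<\infty. \tag{3}$$

**Theorem 3.** *For every $Q\in\mathcal Q$ with $[Q]\le c$, there is a baseline whose drift is defined on $1\le C\le g^2$ and satisfies*

$$|H(C)-Q(C)|\le A g^2e^{-c\min(C,\;g^2/C)}.$$

The choice $Q=0$ gives a line of states that are steady up to an error exponentially small in $g$, for $C$ of order $g$. When $J_0=0$ this baseline is explicit. Take $b=s-a$, where $s$ is exponential with mean one and $a$ is independently distributed according to $g^{-2}$ times

$$p_*=2\pi^2\delta_0+32\pi^2\sum_{k\ge1}k\,\delta_{4\pi k}+2a\,da\qquad(a\ge0). \tag{4}$$

The measure is cut off at a small multiple of $g$, and the remaining neurons are silenced. To obtain many branches we choose $Q$ close to a cosine in $\log C$. Their variances then lie close to a geometric progression.

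**Large capacity requires chaos and sparse activity.** The main features of this construction are forced.

**Theorem 4.** *(a) For every baseline, at most $A\log g$ steady states are non-chaotic.*

*(b) For every $\gamma>0$ there is $D=D(\gamma,J_0)$ such that the following holds for $g\ge g_0(\gamma,J_0)$. If a baseline has at least $\gamma g$ branches, then at least half of them have $C\in[g/D,Dg]$, and $|H|\le e^{-\gamma g/(3D^2)}$ on this whole interval.*

The mean square firing rate of a branch is $C/g^2$, so in (b) it is of order $1/g$.

**Trade-off between capacity and robustness.** Theorem 4(b) shows that branches near capacity are weakly held. To quantify this, call a sequence of points $(M_t,C_t)$ a *$\delta$-trajectory* if each differs from the image under $T$ of its predecessor by at most $\delta$ in each coordinate. A set of branches is *$\delta$-robust* if no $\delta$-trajectory leads from one of them to another. Let $K_\delta(J_0,g)$ be the largest size of such a set, over all baselines.

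**Theorem 5.** *If $\delta=e^{-\ell}$ with $3\log g\le\ell\le g$, then*

$$c\,\ell\log\frac{2g}{\ell}\le K_\delta(J_0,g)\le A\,\ell\log\frac{2g}{\ell}.$$

*The lower bound is attained by chaotic branches.*

In particular, a tolerance $\delta=g^{-3}$ already allows order $\log^2g$ branches.

## Discussion

In the regime studied here, the restriction to binary decisions comes from the Gaussian shape of the baseline. The network has a much higher limit of its own, set by its gain.

*Multistability in random networks.* Coexistence of rest and chaos also arises through gating (5) or a modified transfer function (6), and two coexisting chaotic branches were found in (4). We know of no earlier bound on the number of branches that holds over all baselines, nor of a construction of arbitrarily many chaotic branches in this model. The many attractors counted in (7, 8) are microscopic fixed points, whereas our branches differ in a population average. Arbitrary multistability of positive threshold networks is obtained in (9) by designing the response function. Here that function is fixed.

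*Comparison with bias learning.* Wide random networks with learned biases can approximate finite-time trajectories of smooth dynamical systems (10). Those biases are chosen neuron by neuron, with knowledge of the weights. Our controller knows only $J_0$ and $g$, and Theorem 2 shows that its repertoire of steady states is finite.

*Line attractors.* Linearizing feedback by recruiting neurons with staggered thresholds is an idea from models of the oculomotor integrator (11). Continuous memory in a chaotic network was obtained in (12) from tuned inhibition between two balanced populations. Theorem 3 applies recruitment to the variance of the input and leaves the couplings unstructured.

*Counting by complex analysis.* The closest mathematical precedent is the count of modes of Gaussian location mixtures. There, upper bounds come from Jensen's formula (13, 14), and lower bounds from lattices (15) or sinusoidal mixing densities (14). We borrow these three ideas. In our problem the unknown is the variance of the Gaussian, the constraint is the total mass of $\nu$, and the mean is determined self-consistently.

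*Limitations.* We have not optimized $c$, $A$ or $g_0$, and we make no numerical claim at the gains simulated in (4). We prove nothing about finite $N$. Sampling fluctuations should act roughly like the perturbations in Theorem 5, so we expect that theorem to be the better guide to finite networks. Whether $K/g$ converges remains open.

## Materials and Methods

**Mean-field equations.** Eqs. 1 and 2 and the formula for $\lambda$ are the standard ones (2–4), with the average over the baseline left explicit. The recurrent input to a neuron is Gaussian and independent of that neuron's baseline, whatever the law $\rho$. We take these equations as the definition of the model. Our $M$ and $C$ exclude the baseline's own mean and variance. The transfer function $\frac12[1+\tanh(x-\theta_0)]$ of (4) becomes ours under $x\mapsto2(x-\theta_0)$, which doubles $J_0$ and $g$.

**Notation.** We write $P\lesssim Q$ for $P=O(Q)$. Implied constants depend only on $J_0$ unless stated otherwise. Subscripts $M$ and $C$ denote derivatives. We put $M_0=2|J_0|+1$ and $\nu_+=\nu((0,\infty))$.

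## Supplementary Notes

### S1 Elementary estimates

Both $U$ and $V$ satisfy the heat equation $\partial_C=\frac12\partial_M^2$. From $\phi'=\phi(1-\phi)$ we get $|\phi''|\le\phi'\le\phi$, $|(\phi^2)'|\le2\phi^2$ and $|(\phi^2)''|\le4\phi^2$. With Cauchy–Schwarz, this gives for real arguments

$$|U_M|,|U_C|\le U\le g\sqrt V,\qquad |V_M|,|V_C|\le2V. \tag{S1}$$

Every steady state has $|M|\le|J_0|$ and $0<C<g^2$. Where $|\varepsilon U_M|<1$ we have $M'=\varepsilon U_C/(1-\varepsilon U_M)$, and hence

$$\det(I-DT)=-(1-\varepsilon U_M)H'. \tag{S2}$$

A branch at such a point therefore has $H'<0$.

**Lemma 1.** *Let $|M|\le M_0$. Then $V\gtrsim\nu_+$ for $C\ge0$, and $V\le\nu_++O(\sqrt C\chi)$ for $C\ge1$.*

*Proof.* Restricting to $b>0$ and $z>0$ gives $V\ge\frac12\phi(-M_0)^2\nu_+$.

For the second claim it suffices to show $\mathbb E\phi^2\lesssim\sqrt C\,\mathbb E\phi'^2$ for each $b\le0$. A shift by $M$ changes $\phi$ and $\phi'$ by bounded factors, so take $x\sim\mathcal N(b,C)$. On $x\le0$ we have $\phi^2\le4\phi'^2$. For $x\ge0$ and $j\ge0$, the density at $x+j$ is at most $e^{-j^2/2C}$ times the density at $x$. Summing over integers $j$ gives $\mathbb P(x>0)\lesssim\sqrt C\,\mathbb P(0<x<1)\lesssim\sqrt C\,\mathbb E\phi'^2$. ∎

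### S2 Gaussian baselines

Let $m(\mu,S)=\mathbb E\phi(\mu+\sqrt Sz)$ and $q(\mu,S)=\mathbb E\phi^2(\mu+\sqrt Sz)$. Superscripts denote derivatives in $\mu$. For a Gaussian baseline, $T=(J_0m,g^2q)$ evaluated at $(\mu+M,\sigma^2+C)$.

**Lemma 2.** *Put $\alpha=q^{(1)}/q\in(0,2]$. Along any sequence $(\mu,S)$ with $q\to0$,*

$$q^{(k)}=(1+o(1))\alpha^kq,\qquad m^{(k)}=o(\alpha^k)\qquad(1\le k\le4).$$

*Proof.* The hypothesis forces $\mu/\sqrt{1+S}\to-\infty$. Passing to subsequences, we may assume that $S$ is bounded or tends to infinity. If it is bounded, dominated convergence gives $e^{-2\mu-2S}q^{(k)}\to2^k$ for $0\le k\le4$, so $\alpha\to2$.

If $S\to\infty$, then $S^{k/2}q^{(k)}/q$ is the mean of the Hermite polynomial $\mathrm{He}_k(z)$ under the density proportional to $\phi^2(\mu+\sqrt Sz)e^{-z^2/2}$. Its logarithmic derivative is $2\sqrt S(1-\phi)-z$, so its mode satisfies $z_*\ge\min(\sqrt S,|\mu|/\sqrt S)\to\infty$. Its ratio to $e^{-(z-z_*)^2/2}$ is log-concave and maximal at $z_*$. Its absolute moments about $z_*$ are therefore at most the standard Gaussian ones. Hence $q^{(k)}/q=(1+o(1))(z_*/\sqrt S)^k$.

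In both cases $\alpha\sqrt{1+S}$ stays bounded below. Cauchy–Schwarz, with the derivatives placed either on $\phi$ or on the Gaussian, gives $|m^{(k)}|\lesssim\sqrt q\,(1+S)^{-k/2}=o(\alpha^k)$. ∎

**Proof of Theorem 1.** *Low activity.* Fix a small $q_*=q_*(J_0)$ and let

$$\mathcal I=\{C\ge0:q(\mu,\sigma^2+C)\le q_*\}.$$

By Lemma 2, $q$ increases with $S$ wherever $q\le q_*$. So $\mathcal I$ is empty or an interval starting at $0$. On $\mathcal I$, (S1) gives $|\varepsilon U_M|\le\frac12$ for $|M|\le M_0$, and $M(C)$ is defined.

Differentiate $M=J_0m$ twice. Lemma 2 gives $M'=o(\alpha^2)$ and $M''=o(\alpha^4)$, uniformly as $q_*\to0$. Thus

$$g^{-2}F''=\tfrac14q^{(4)}+q^{(3)}M'+q^{(2)}M'^2+q^{(1)}M''=(\tfrac14+o(1))\alpha^4q>0\quad\text{on }\mathcal I.$$

By (S2), $\mathcal I$ contains at most one branch. By (S1), steady states outside $\mathcal I$ have $C\ge y_*g^2$, where $y_*=e^{-2M_0}q_*$.

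*High activity.* Put $y=C/g^2$, $\bar\mu=\mu/g$ and $\bar\sigma=\sigma/g$, and let $\Phi$ be the normal distribution function. We have $q(\mu,S)=\mathbb E\Phi((\mu-Y_2)/\sqrt S)$, where $Y_2$ has distribution function $\phi^2$, and similarly for $m$. Where $\bar\sigma^2+y$ is bounded below, $M(g^2y)$ thus has bounded derivatives in $y$, and

$$g^{-2}F(g^2y)=\Psi(y)+O(1/g),\qquad \Psi=\Phi(\vartheta),\qquad\vartheta=\bar\mu/\sqrt{\bar\sigma^2+y},$$

with the same error in the first three derivatives. Here

$$\Psi'=-\frac{\vartheta\,\Phi'(\vartheta)}{2(\bar\sigma^2+y)},\qquad \Psi''=\frac{\vartheta(3-\vartheta^2)\Phi'(\vartheta)}{4(\bar\sigma^2+y)^2}.$$

Suppose there are three branches along a sequence $g\to\infty$. We may assume that $\bar\mu$ and $\bar\sigma$ have limits, possibly infinite.

If either limit is infinite, or if $\lim\bar\mu\ge0$, then $\Psi'\le o(1)$ on $[y_*,1]$. There is then at most one steady state outside $\mathcal I$, a contradiction.

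Otherwise the limiting $\Psi''$ has at most one zero, which is simple. If $\lim\bar\sigma>0$, the approximation holds on $[0,1]$. If $\lim\bar\sigma=0$, choose $y_0>0$ so small that eventually $[0,y_0g^2]\subset\mathcal I$, and use the approximation on $[y_0,1]$. Either way, $F''$ has at most one zero on $[0,g^2]$, so $H$ has at most three. But three zeros with $H'<0$ require five zeros in all. ∎

### S3 Upper bounds

**Analytic continuation.** Put $u(x)=\int\phi(x+b)\,d\nu$ and $v(x)=\int\phi^2(x+b)\,d\nu$. Both increase from $0$ to $g^2$. With $G_C(x)=(2\pi C)^{-1/2}e^{-x^2/2C}$, the formula $U=\int u(x)G_C(x-M)\,dx$ extends $U$ holomorphically to $M\in\mathbb C$ and $\operatorname{Re}C>0$. The same holds for $V$.

The identity $\operatorname{erfc}Z=\frac2{\sqrt\pi}e^{-Z^2}\int_0^\infty e^{-2Zs-s^2}ds$ gives $|\operatorname{erfc}Z|\le1$ for $|\arg Z|\le\pi/4$. Hence $|\int_y^\infty G_C|\le\frac32$ for real $y$. Integrating against $u'(y)$ or $v'(y)$ yields

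$$|U(0,C)|,\ |V(0,C)|\le\tfrac32g^2. \tag{S3}$$

Let $|M|\le M_0$ and $\operatorname{Re}C\ge1/16$, and put $R_C=|C|^2/\operatorname{Re}C\le16|C|^2$. Then

$$\operatorname{Re}\frac{(x-M)^2}C\ge\frac{x^2}{R_C}-\frac{2M_0|x|+M_0^2}{|C|}\ge\frac{x^2}{2R_C}-48M_0^2.$$

So $|G_C(x-M)|\lesssim|C|^{-1/2}e^{-x^2/(4R_C)}$. Using also $0\le u'\le u$, we obtain

$$|U_M|,|V_M|\lesssim g^2|C|^{-1/2},\qquad |U|,|U_M|\lesssim|C|^{1/2}U(0,2R_C),\qquad |V|\lesssim|C|^{1/2}V(0,2R_C). \tag{S4}$$

Fix $A_0=A_0(J_0)\ge1$ so that $|\varepsilon U_M|\le\frac14$ in this region whenever $|C|\ge A_0$.

**Lemma 3.** *For every baseline there is $a\in\{1/16,A_0\}$ with the following properties.*

1. *$F$ extends holomorphically to $\operatorname{Re}C>a$, where $|F(C)|\lesssim g^2$ and $|F(C)|\lesssim|C|^{1/2}F(2R_C)$.*
2. *At most one steady state has $C<2a$.*
3. *$|H(R_0)|\ge1/40$ for some $R_0\in\{2a,4a\}$.*

*Proof.* For $|C|\ge A_0$, (S3) gives $|\varepsilon U|\le\frac32|J_0|+\frac14M_0<M_0$. So $\varepsilon U(\cdot,C)$ is a contraction of the disc $|M|\le M_0$. On any half-plane where this contraction property holds, the fixed point is holomorphic in $C$, and property 1 follows from (S1), (S3) and (S4).

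Suppose first that $V>4A_0$ for all real $|M|\le M_0$ and $0\le C\le2A_0$. Take $a=A_0$. No steady state has $C\le2a$, and $H(2a)>2A_0$.

Otherwise take $a=1/16$. By (S1), $V\lesssim1$ and $U\lesssim g$ for all real $|M|\le M_0$ and $0\le C\le32A_0^2$. By (S4), $|\varepsilon U|$ and $|\varepsilon U_M|$ are then $O(1/g)$ for $|C|\le A_0$ and $\operatorname{Re}C\ge a$. This gives the contraction on the whole half-plane.

On the real interval $[0,\frac14]$ we likewise have a unique $M(C)$, with $M'=O(1/g)$. So $F'\le3F$ there by (S1). Any zero of $H$ in this interval has $H'\le-\frac14$, which proves property 2. Finally $F(\frac14)\le e^{3/8}F(\frac18)<\frac32F(\frac18)$. This is incompatible with $|H|\le1/40$ at both points. ∎

**Sum rules.** Let $C_k$ be the distinct zeros of $H$ in $[2a,g^2]$. They account for all steady states except at most one. For $R\ge2a$ put

$$\Sigma(R)=\sum_k\min(R/C_k,\ C_k/R).$$

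If $h$ is bounded and holomorphic on $\operatorname{Re}C>a$ and vanishes at the $C_k$, then division by Blaschke factors gives

$$|h(R)|\le\sup|h|\,\prod_k\frac{|R-C_k|}{R+C_k-2a}\le\sup|h|\,e^{-\Sigma(R)}.$$

The last step uses $(1-s)/(1+s)\le e^{-2s}$ and $R,C_k\ge2a$.

First take $h=H/(C+g^2)$. Then

$$|H(R)|\lesssim(R+g^2)e^{-\Sigma(R)}. \tag{S5}$$

Since $|H(2g^2)|\ge g^2$ and $|H(R_0)|\ge1/40$, we get

$$\sum_kC_k\lesssim g^2,\qquad \sum_k1/C_k\lesssim\log g. \tag{S6}$$

To remove the logarithm, let $\Lambda=\max_{R\ge2a}|H(R)|/R^3$, attained at $R_*$. Property 3 gives $\Lambda\gtrsim1$. Since $|H(R)|\le g^2+R$, it follows that $R_*\lesssim g^{2/3}$. Also $F(R)\lesssim\Lambda R^3$ for $R\ge2a$, so property 1 gives $|H(C)|\lesssim\Lambda|C|^7$ on the half-plane.

Taking $h=H/C^7$ at $R=R_*$ now yields $\Sigma(R_*)\lesssim\log(2+R_*)$. Therefore

$$\#\{C_k\le R_*\}\lesssim g^{2/3}\log g,\qquad \sum_{C_k>R_*}\frac1{C_k}\lesssim\frac{\log(2+R_*)}{R_*}\lesssim1.$$

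Together with (S6), this gives

$$\#\{C_k\ge R\}\lesssim\frac{g^2}R,\qquad \#\{C_k\le R\}\lesssim\min\big(R\log g,\ R+g^{2/3}\log g\big). \tag{S7}$$

**Upper bound in Theorem 2.** Take $R=g$ in (S7). ∎

**Proof of Theorem 4.** (a) Let $C_*$ be the largest variance of a non-chaotic steady state. If $C_*$ is below a large constant, (S7) suffices.

Otherwise Lemma 1 with $\chi\le1$ gives $\nu_+\ge C_*/2$. Hence $V\ge2c_1C_*$ for all $|M|\le M_0$ and $C\ge0$, for some $c_1=c_1(J_0)>0$. All non-chaotic steady states then lie in $[2c_1C_*,C_*]$. At $R=c_1C_*\ge2a$ we have $H(R)\ge R$, so $\Sigma(R)\lesssim\log g$ by (S5). Each of those states contributes at least $c_1$ to $\Sigma(R)$.

(b) By (S7), the number of steady states outside $[g/D,Dg]$ is $O(g/D+g^{2/3}\log g)$. This is at most $\gamma g/2$ for large $D$ and $g$. Hence $\Sigma\ge\gamma g/(2D^2)$ on that interval, and (S5) applies. ∎

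**Upper bound in Theorem 5.** By (S7), only $O(\ell\log(2g/\ell))$ steady states lie outside $[\ell,g^2/\ell]$. Here we use the first term of the minimum if $\ell\le g^{3/4}$, and the second otherwise.

Cover $[\ell,g^2/\ell]$ by $O(\log(2g/\ell))$ intervals whose endpoints have ratio two. Suppose one of them contains two branches of a $\delta$-robust set. Then $|H(R)|\ge\delta$ at some $R$ between them, since otherwise small steps along the curve $(M(C),C)$ would form a $\delta$-trajectory joining them. By (S5), $\Sigma(R)\lesssim\ell$. Every zero in the interval contributes at least $\frac12$, so the interval contains $O(\ell)$ zeros. ∎

### S4 Construction of a baseline with prescribed drift

We prove Theorem 3. Put $X=c_0g$ and $\beta=|\varepsilon|X^2=|J_0|c_0^2$, with $c_0=c_0(J_0)$ small. In Steps 1–4 all implied constants are absolute.

We link the variables $t$ and $\omega\ge0$ by $t=\omega^2/2$, so $t\le1/32$ means $\omega\le1/4$. We write $\mathcal E=g^2e^{-c\min(C,g^2/C)}$, with $c$ small in terms of $c_0$.

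**Step 1: removing the square.** Given a finite positive measure $p$ on $[0,\infty)$, let $\nu$ be the image of $p(da)\,e^{-s}ds$, $s>0$, under $b=s-a$. Its mass will be completed to $g^2$ in Step 5.

Since $\phi^2=\phi-\phi'$, we have $\int_0^\infty e^{-s}\phi^2(x+s)\,ds=\phi(x)$. Let $Y$ have distribution function $\phi$ and be independent of $z$, and put $W=Y+\sqrt Cz$. Then

$$V(M,C)=\int p(da)\,\mathbb P(W\le M-a),\qquad U(M,C)=\int_0^\infty e^{-s}V(M+s,C)\,ds. \tag{S8}$$

The variable $W$ is symmetric, with

$$\mathbb EW^2=C+\frac{\pi^2}3,\qquad \mathbb E\cos\omega W=\kappa(\omega)e^{-tC},\qquad\kappa(\omega)=\frac{\pi\omega}{\sinh\pi\omega}.$$

In particular, $V(0,C)=\frac12\mathbb E\,p([0,|W|])$.

**Step 2: prescribing $V(0,C)$.** Consider $p_*$ from Eq. 4. Put $L=4\pi$, $n=\lfloor W/L\rfloor$ and $f=W/L-n$. Since $n(n+1)$ is invariant under $n\mapsto-n-1$, almost surely

$$p_*([0,|W|])=2\pi^2+W^2+L^2n(n+1)=2\pi^2+2W^2+LW(1-2f)-L^2f(1-f).$$

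Insert the boundedly convergent Fourier series

$$1-2f=\frac2\pi\sum_{j\ge1}\frac{\sin(jW/2)}j,\qquad f(1-f)=\frac16-\sum_{j\ge1}\frac{\cos(jW/2)}{\pi^2j^2},$$

and use $\mathbb E[W\sin\omega W]=-\partial_\omega\mathbb E\cos\omega W$. The constant terms cancel, because $\pi^2+\pi^2/3=L^2/12$. Thus

$$\tfrac12\mathbb E\,p_*([0,|W|])=C+O(Ce^{-C/8})\qquad(C\ge1).$$

For $P\in\mathcal Q$ with density $\xi$ as in Eq. 3, define $\mathcal S[P]=(\theta,\eta)$ by

$$\eta(a)=\int_0^{1/32}\frac{4\sin\omega a}{\omega\,\kappa(\omega)}\,\xi(t)\,dt,\qquad \theta=P(0)-\int_0^{1/32}\frac{1/\kappa(\omega)-1}{t}\,\xi(t)\,dt.$$

Direct integration gives $\theta+\frac12\mathbb E\int_0^{|W|}\eta=P(C)$. Cauchy–Schwarz and Plancherel give

$$|\theta|+\|\eta'\|_{L^\infty}+\|\eta'\|_{L^2}\lesssim[P]. \tag{S9}$$

Let $\mathcal K$ be the set of pairs $(\theta,\eta)$, with $\eta$ Lipschitz on $[0,2X]$ and $\eta(0)=0$, for which each of the three terms on the left of (S9) is at most $1$. It is convex and compact in $\mathbb R\times C[0,2X]$.

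Fix a smooth $\zeta$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. To each element of $\mathcal K$ associate

$$p=\zeta(a/X)\,\big(p_*+2\theta\delta_0+\eta(a)\,da\big).$$

Since $|\eta(a)|\le a$, this measure is positive. Its mass is $O(X^2)$, and $p([0,a])\lesssim1+a^2$. By (S8), $v(x)\le u(x)\lesssim1+x^2$.

If $(\theta,\eta)$ is the restriction of $\mathcal S[P]$ with $[P]$ small, the cutoff changes $V(0,C)$ by at most a constant times

$$\mathbb E[W^2;|W|>X]\lesssim C\big(e^{-X/4}+e^{-X^2/(16C)}\big).$$

In that case

$$V(0,C)=C+P(C)+O(\mathcal E)\qquad(1\le C\le g^2). \tag{S10}$$

This is all that is needed when $J_0=0$. Otherwise the feedback through $M$ must be cancelled to exponential accuracy, which we do in Steps 3 and 4.

**Step 3: low-frequency estimates.** Fix an element of $\mathcal K$ and let $\hat p(\omega)=\int e^{-i\omega a}p(da)$. Fourier inversion in (S8) gives

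$$V(M,C)=\frac{\hat p(0)}2+\frac1\pi\int_0^\infty\operatorname{Im}\big[e^{i\omega M}\hat p(\omega)\big]\kappa(\omega)e^{-tC}\frac{d\omega}\omega.$$

The same formula holds for $U$, with $\hat p/(1-i\omega)$ in place of $\hat p$. Define $\tilde U$ and $\tilde V$ by restricting the integrals to $\omega\le1/4$. They satisfy the heat equation, and for real $M$ they differ from $U$ and $V$ by $O(X^2e^{-C/32})$.

We claim that

$$|\hat p|\lesssim X^2,\qquad|\operatorname{Im}\hat p(\omega)|\lesssim X^3\omega,\qquad\int_\Omega^{1/4}|\hat p|^2d\omega\lesssim\Omega^{-3}. \tag{S11}$$

The first two bounds follow from the mass and support of $p$. For the third, consider each part of $p$ on $0<\omega\le1/4$.

- The atom at zero has a bounded transform.
- The ramp $2a_+\zeta(a/X)$ has a second derivative of bounded total mass, so its transform is $O(\omega^{-2})$.
- The lattice weights $k_+\zeta(kL/X)$ have second differences of bounded absolute sum. Since $|1-e^{-i\omega L}|\gtrsim\omega$, their transform is also $O(\omega^{-2})$.
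- Since $|\eta|\le\sqrt{2X}$, the function $\zeta(a/X)\eta(a)$ has a derivative bounded in $L^2$. By Plancherel it contributes $O(\Omega^{-2})$.

Let $\mathcal A$ consist of the functions $R(C)=\int_{[0,\infty)}e^{-tC}m_R(dt)$, with $m_R$ a real signed measure, such that

$$\|R\|=\int w\,d|m_R|<\infty,\qquad w(t)=(1+X^2t)^{1/4}.$$

If $m_R$ has a density, put $\|R\|_2=\|w\,m_R\|_{L^2(dt)}$. The weight is submultiplicative. Hence $\mathcal A$ is a Banach algebra, $\|R_1R_2\|_2\le\|R_1\|\,\|R_2\|_2$, and $|R(C)|\le\|R\|$ for $C\ge0$.

Write $\tilde U=\sum_kU_k(C)M^k/k!$ and $\tilde V=\sum_kV_k(C)M^k/k!$. Let $Z_k$ denote $U_k$ or $V_k$, so that $Z_k'=Z_{k+2}/2$. Apart from an atom of size $O(X^2)$ at zero when $k=0$, its measure has density $O(\omega^{k-2}|\hat p|)$ with respect to $t$.

By (S11), a dyadic range $\omega\in[\Omega,2\Omega]$ with $\Omega\ge1/X$ contributes $O(X^{1/2}\Omega^{k-3/2})$ to $\|Z_k\|$ and $O(X\Omega^{2k-5})$ to $\|Z_k\|_2^2$, for $k\le3$. The range $\omega\le1/X$ contributes $O(X^{2-k})$ to the former, using the bound on $\operatorname{Im}\hat p$ when $k=0$. For $k=2,3$ it contributes $O(X^{6-2k})$ to the latter. The density bound only improves as $k$ grows. Summing, we find uniformly in $k$

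$$\begin{gathered}\|Z_0\|\lesssim X^2,\qquad\|Z_1\|\lesssim X,\qquad\|Z_k\|\lesssim X^{1/2}\quad(k\ge2),\\ \|Z_2\|_2\lesssim X,\qquad\|Z_k\|_2\lesssim X^{1/2}\quad(k\ge3).\end{gathered} \tag{S12}$$

**Step 4: cancelling the mean coupling.** For small $\beta$, (S12) makes $R\mapsto\varepsilon\sum_kU_kR^k/k!$ a contraction of the unit ball of $\mathcal A$. Its fixed point $\tilde M$ satisfies $\tilde M(C)=\varepsilon\tilde U(\tilde M(C),C)$ and $\|\tilde M\|\lesssim\beta$. The term to be cancelled is

$$r(C)=\tilde V(\tilde M(C),C)-\tilde V(0,C).$$

Differentiation gives

$$\tilde M'=\frac\varepsilon2\Big(1-\varepsilon\sum_{k\ge0}\frac{U_{k+1}\tilde M^k}{k!}\Big)^{-1}\sum_{k\ge0}\frac{U_{k+2}\tilde M^k}{k!},\qquad r'=\tilde M'\sum_{k\ge0}\frac{V_{k+1}\tilde M^k}{k!}+\frac12\sum_{k\ge1}\frac{V_{k+2}\tilde M^k}{k!}.$$

By (S12), $\|\tilde M'\|_2\lesssim|\varepsilon|X$ and $\|r'\|_2\lesssim\beta X^{1/2}$. Since $w^2\ge Xt^{1/2}$, the density $\xi_r$ of $m_{r'}$ satisfies

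$$\int_0^\infty t^{1/2}\xi_r^2\,dt\lesssim\beta^2.$$

Next we bound $r(0)$. From $U(0,\sqrt X)\lesssim\sqrt X$ and $|U_0'|\le\frac12\|U_2\|\lesssim\sqrt X$ we get $|U_0(0)|\lesssim X$. Hence $|\tilde M(0)|\lesssim|\varepsilon|X$, and $|r(0)|\lesssim X|\tilde M(0)|\lesssim\beta$.

Now define

$$r^\flat(C)=r(0)+\int_{1/32}^\infty\frac{\xi_r(t)}t\,dt+\int_0^{1/32}\frac{1-e^{-tC}}t\,\xi_r(t)\,dt.$$

Then $r^\flat\in\mathcal Q$, $[r^\flat]\lesssim\beta$ and $r=r^\flat+O(e^{-C/32})$.

By (S9), if $[Q]$ and $\beta$ are below an absolute constant, the map

$$(\theta,\eta)\longmapsto\mathcal S[Q-r^\flat]$$

sends $\mathcal K$ into itself. It is continuous. Indeed, for fixed $X$, both $\hat p$ and $\operatorname{Im}\hat p/\omega$ depend continuously on $(\theta,\eta)$, uniformly in $\omega$. So do the $Z_k$ in the norms of (S12), uniformly in $k$, and hence so do $\tilde M$, $r'$ and $r(0)$.

By Schauder's theorem, a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point. At such a point (S10) holds with $P=Q-r^\flat$, and therefore

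$$V(\tilde M(C),C)=V(0,C)+r(C)+O(\mathcal E)=C+Q(C)+O(\mathcal E). \tag{S13}$$

**Step 5: returning to the full map.** Fix $c_0$ small enough for Step 4, and so that $p$ has mass at most $g^2$. Put the remaining mass of $\nu$ at a point $b\le-g$ so negative that it changes $U$ and $V$ by at most $e^{-g}$ on $|M|\le M_0$, $C\le g^2$.

The bound $v\le u\lesssim1+x^2$ persists. Differentiating the Gaussian kernel gives $|\partial_M^kU|,|\partial_M^kV|\lesssim C^{1-k/2}$ for $k\le4$ and $C\ge1$. So $M(C)$ is defined on $1\le C\le g^2$, and there

$$|\varepsilon U_M|\lesssim g^{-1},\qquad|V_M|\lesssim g,\qquad|U_C|,|V_C|,|H''|\lesssim1,\qquad|M'|,|M''|\lesssim g^{-2}. \tag{S14}$$

The contraction property gives $|M-\tilde M|\lesssim|\varepsilon|\,\mathcal E$. With (S13), this proves $H=Q+O(\mathcal E)$. ∎

This baseline also has $\nu_+=\int e^{-a}p(da)\lesssim1$.

### S5 Lower bounds

Let $c$ be as in Theorem 3 and put $B=3/c$. Assume first that $3\log g\le\ell\le g/(2B)$, and put $\tau=\ell/6$.

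**An oscillating drift.** With $t_0=1/32$, integration by parts gives

$$\int_0^{t_0}(1-e^{-tC})\,t^{i\tau-1}dt=\frac{t_0^{i\tau}}{i\tau}-\Gamma(i\tau)C^{-i\tau}+O(e^{-C/32}).$$

Choose $\xi(t)=c\cos(\tau\log t)$ and $Q(0)=-c\operatorname{Re}\big(t_0^{i\tau}/(i\tau)\big)$. For large $g$ we have $[Q]\le c$. Moreover $Q=Q_*+O(e^{-C/32})$, where for some angle $\psi$

$$Q_*(C)=\Delta\cos(\tau\log C+\psi),\qquad\Delta=c\sqrt{\frac{\pi}{\tau\sinh\pi\tau}}\in[e^{-2\tau},e^{-\tau}].$$

Since $g^2\le e^{2\ell/3}$, we have $\delta=e^{-\ell}\le\Delta g^{-2}$.

Take the baseline constructed in S4. On the window $[B\ell,\ g^2/(B\ell)]$ it satisfies $|H-Q_*|\lesssim e^{-2\ell}$. Both functions have bounded second derivatives there. Taylor's formula with step $e^{-\ell}$ then gives $|H'-Q_*'|\lesssim e^{-\ell}\le\Delta/C$. In particular, $H'=o(1)$ on the window as $g\to\infty$.

The window contains at least

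$$\frac\tau\pi\log\frac g{B\ell}-2\ \gtrsim\ \ell\log\frac{2g}\ell$$

disjoint intervals $[C_-,C_+]$ on which $Q_*$ decreases from $\Delta$ to $-\Delta$. Each contains a zero of $H$. At that zero $|Q_*|\le\Delta/2$, so $Q_*'\le-\Delta\tau/(2C)$. Since $\tau\to\infty$, it follows that $H'<0$ there.

**Stability and chaos.** At such a zero, (S14) gives $\operatorname{tr}DT=1+H'+O(1/g)$ and $\det DT=O(1/g)$. The eigenvalues are thus real, one near $0$ and one near $1$. By (S2) the latter is below $1$, so the steady state is a branch.

Since $\nu_+\lesssim1$ and $C\ge B\ell$, Lemma 1 gives $\chi\gtrsim\sqrt C$. Hence $\lambda\ge\frac14\log C-O(1)>0$.

**Robustness.** For each of the intervals, consider the region

$$\mathcal R=\{(M,C):C_-\le C\le C_+,\ |M-M(C)|\le\Delta g^{-3/2}\}.$$

Let $(M^+,C^+)$ follow a point $(M,C)\in\mathcal R$ on a $\delta$-trajectory. By (S14),

$$C^+=C+H(C)+O(\Delta g^{-1/2}),\qquad M^+=M(C)+O(\Delta g^{-2}).$$

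The increasing function $C+H(C)$ maps $[C_-,C_+]$ into $[C_-+\Delta/2,\ C_+-\Delta/2]$, so $C^+\in[C_-,C_+]$. Also $M(C^+)-M(C)=O(\Delta g^{-2})$. Thus no $\delta$-trajectory leaves $\mathcal R$. The regions are disjoint, so the branches form a $\delta$-robust set.

This proves the lower bound in Theorem 5 for $\ell\le g/(2B)$. At $\ell=g/(2B)$ the window is $[g/2,2g]$ and holds at least a constant times $g$ branches, which proves the lower bound in Theorem 2. The same set remains robust for smaller $\delta$. Since $\ell\log(2g/\ell)\le g$, this covers the remaining range $g/(2B)<\ell\le g$. ∎
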